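# The Exponential Cone Complexity of Mixed-feature Robust Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic regression can be protected against distribution shifts by training it over a Wasserstein ball in which each feature has its own transport weight. With $m$ categorical features, the resulting convex problem has exponentially many constraints. Sun, Justin, Gómez and Vayanos (2025) gave an exact graph-based reformulation that exponential cone solvers accept. Its size per data point can exceed $m^K$ for integer weights up to $m^K$, and can reach $2^m$ for real weights within a factor two of each other. We give an exact exponential cone reformulation of size $m^{O(\sqrt K)}$ per data point, for arbitrary real weights whose ratio is at most $m^K$. We also prove that the exponent is optimal up to a constant factor. For $16\le K\le m$, some weights force $m^{\sqrt K/4}$ three-dimensional exponential, power or second-order cones, however many linear constraints are used.

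## 1 INTRODUCTION

Classifiers used in healthcare and social services are often deployed on data collected differently from their training data. Distributionally robust optimization addresses this by minimizing the worst expected loss over distributions near the empirical one. Since many inputs in these domains are categorical, it matters whether the robust problem has a small exact formulation when such features are present.

Shafieezadeh-Abadeh et al. (2015) reformulate Wasserstein logistic regression with numerical features as a convex program of polynomial size. Selvi et al. (2022) add equally weighted categorical features and show that the resulting exponential-size program is solvable in polynomial time. Belbasi et al. (2023) extend this to other losses, and obtain polynomial-size reformulations for piecewise affine ones.

The closest work is that of Sun et al. (2025), who give each categorical feature its own weight $\delta_\ell$. Their main result (Theorem 2) is an exact reformulation through longest paths. It has one nonlinear constraint for each data point and each distinct subset sum of the weights. Integer weights up to $R<2^m$ can have more than $R$ subset sums, and the weights $\delta_\ell=1+2^{-\ell}$ have $2^m$. Sun et al. therefore round the weights in their experiments, which changes the model.

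We ask how small an exact formulation over the same cones can be. Known obstructions do not answer this. Those of Fawzi (2019), Averkov (2019) and Saunderson (2020) exclude finite formulations altogether, whereas here one exists. Those of Fawzi and Parrilo (2013) concern polytopes, and so must count linear inequalities. Our contributions are the following.

- **A smaller formulation.** If the ratio of the weights is at most $m^K$, there is an exact exponential cone formulation of size $m^{O(\sqrt K)}$ per data point (Theorem 1). This lowers the exponent from $K$ to $O(\sqrt K)$ and removes all dependence on the precision of the weights.
- **A matching lower bound.** In the worst case $m^{\Omega(\sqrt K)}$ cones are needed, even if linear constraints are free. For some weights with $O(m^2)$ bits, $2^m$ cones are needed (Theorem 2).

**Notation.** We write $[N]=\{1,\dots,N\}$, $\mathbb 1[\cdot]$ for an indicator, $\mathbb F_p$ for the field with $p$ elements, and $g(S)=\sum_{\ell\in S}g_\ell$. The exponential cone is $\mathcal K_{\exp}=\operatorname{cl}\{(e,h,u):h>0,\ e\ge h\exp(u/h)\}$. Constants in size bounds are absolute.

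## 2 DISTRIBUTIONALLY ROBUST FORMULATION

### 2.1 Model and Convex Reformulation

The data are $(x^i,z^i,y^i)$, $i\in[N]$, with $x^i\in\mathbb R^n$, $z^i\in\mathcal C=\mathcal C_1\times\dots\times\mathcal C_m$ and $y^i\in\{\pm1\}$. We assume $m\ge2$. Each $\mathcal C_\ell$ one-hot encodes at least two categories, and $c=\sum_\ell(|\mathcal C_\ell|-1)$. With $L(t)=\log(1+e^t)$, the loss is
$$l_\beta(x,z,y)=L\big(-y(\beta_0+\beta_{\rm x}^\top x+\beta_{\rm z}^\top z)\big).$$
Labels cannot be moved, and moving the features costs $\sum_j\gamma_j|x_j-x'_j|+\sum_\ell\delta_\ell\mathbb 1[z_\ell\ne z'_\ell]$, with positive weights.

By Theorem 1 of Sun et al. (2025), minimizing the worst expected loss over the Wasserstein ball of radius $\epsilon$ around the empirical distribution is equivalent to
$$
\begin{aligned}
\min_{\lambda\ge0,\,r,\,\beta}\quad&\lambda\epsilon+\frac1N\sum_{i}r_i\\
\text{s.t.}\quad&l_\beta(x^i,z,y^i)\le r_i+\lambda\sum_\ell\delta_\ell\mathbb 1[z_\ell\ne z^i_\ell]&&\forall i\in[N],\ z\in\mathcal C,\\
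&|\beta_{{\rm x}j}|\le\gamma_j\lambda&&\forall j\in[n].
\end{aligned}\tag{1}
$$

### 2.2 Reduction to Shift Patterns

A *shift pattern* $s\in\{0,1\}^m$ records which categorical features change. Define
$$\mathcal K_\delta=\big\{(a,g,r,\lambda):\ \lambda\ge0,\ \ L(a+g^\top s)\le r+\lambda\,\delta^\top s\ \ \forall s\in\{0,1\}^m\big\}.\tag{2}$$
Put $a_i=-y^i(\beta_0+\beta_{\rm x}^\top x^i+\beta_{\rm z}^\top z^i)$. Since $L$ is increasing, the constraints of data point $i$ hold if and only if $(a_i,g_i,r_i,\lambda)\in\mathcal K_\delta$ for some $g_i\in\mathbb R^m$ satisfying the $c$ inequalities
$$g_{i\ell}\ge-y^i\beta_{{\rm z}\ell}^\top(z_\ell-z^i_\ell)\qquad\forall\ell\in[m],\ z_\ell\in\mathcal C_\ell\setminus\{z^i_\ell\}.\tag{3}$$

Our building block is the convex cone
$$\mathcal P=\{(h,u,w):\exists e_1,e_2\text{ with }e_1+e_2\le h,\ (e_1,h,-u)\in\mathcal K_{\exp},\ (e_2,h,w-u)\in\mathcal K_{\exp}\}.$$
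We have $(1,u,w)\in\mathcal P$ if and only if $L(w)\le u$.

## 3 CELL-BASED REFORMULATION

Let $K\ge1$ satisfy $\delta_{\max}/\delta_{\min}\le m^K$. If $K>m^2$, then $2^m\le m^{\sqrt K}$ and (2) is already small enough. The construction therefore assumes $K\le m^2$.

The idea is to estimate $(\delta^\top s,g^\top s)$ without bias from $O(\sqrt K)$ questions about $s$, using only estimates that satisfy the loss constraint. The link between extended formulations and protocols that are correct in expectation is due to Faenza et al. (2015). Bazzi et al. (2017) combine it with rounding to approximate knapsack cover inequalities.

### 3.1 Queries and Cells

Set
$$J=\lceil\sqrt K\rceil\le m,\qquad B=m^{J+5},\qquad\rho_j=\delta_{\min}B^{J-j}.$$
The *classes* $I_j=\{\ell:\rho_j\le\delta_\ell<B\rho_j\}$, $j\in[J]$, partition $[m]$. For $\ell\in I_j$, let $\tilde\delta_\ell\in[\rho_j,B\rho_j)$ be $\delta_\ell$ rounded down to a multiple of $\rho_j/m$. Define the integers
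$$k_j(s)=\sum_{\ell\in I_j}s_\ell,\qquad t_j(s)=\frac m{\rho_j}\sum_{\ell\in I_j}\tilde\delta_\ell s_\ell .$$
Fix a prime $p$ with $m^8<p<2m^8$. Then $t_j(s)<m^2B<p^J$. Let $T_j^s\in\mathbb F_p[X]$ be the polynomial of degree less than $J$ whose coefficients are the base-$p$ digits of $t_j(s)$.

**Definition 1 (Queries and Cells).** A *query* is one of the following functions of $s$:
$$s_\ell\quad(\ell\in[m]),\qquad k_j(s)\quad(j\in[J]),\qquad\sum_{j\le i}T^s_j(\alpha)\,(\alpha')^{j-1}\quad(i\in[J],\ \alpha,\alpha'\in\mathbb F_p).$$
A *cell* is a subset of $\{0,1\}^m$ obtained by prescribing the values of at most $30J$ queries. We denote the set of cells by $\mathcal E$.

There are $m^{O(1)}$ queries, each with $m^{O(1)}$ possible values, so $|\mathcal E|=m^{O(\sqrt K)}$.

### 3.2 Unbiased Estimation

Below, an *algorithm* has finitely many random outcomes and accesses $s$ only through adaptively chosen queries. Its running time is irrelevant.

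Our estimator guesses a pattern $s^\circ$ from the counts $k_j(s)$, and then corrects the classes where the guess is wrong. Locating a first difference by random tests is a standard technique (Feige et al., 1994; Kushilevitz and Nisan, 1997). Exactness requires more, because the failure probability depends on $s$ and must be compensated exactly.

**Lemma 1 (Locating Mismatches).** *Let $s^\circ$ be a pattern known to the algorithm, and call class $j$ mismatched if $t_j(s)\ne t_j(s^\circ)$. There are weights $\omega_1,\dots,\omega_J$, depending on $s$ and on the algorithm's random choices, such that for every $s$:*

1. *$\mathbb E\,\omega_j=1$ if $j$ is mismatched, and $\omega_j=0$ otherwise.*
2. *Always $\omega_j\in\{0\}\cup[\tfrac12,1+\tfrac1{2B}]$.*
3. *With $4J$ queries the algorithm finds the least $j$ with $\omega_j\neq0$, or finds that there is none. With $5J$ more it finds $t_j(s)$ and $\omega_j$ for any given $j$.*

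For $g\in\mathbb R^m$, let $Z(g)=\{(\delta^\top\zeta,\ g^\top\zeta-\pi):\zeta\in[0,1]^m,\ \pi\ge0\}$.

**Lemma 2 (Unbiased Estimation).** *For every $g$, there is an algorithm making at most $30J$ queries whose output, for every $s$, always lies in $Z(g)$ and has expectation $(\delta^\top s,g^\top s)$.*

These lemmas are proved in Appendices A.1 and A.2. The estimator depends on $g$ but the cells do not, so one conic program covers all $g$.

### 3.3 The Formulation

**Theorem 1 (Cell-based Formulation).** *Let $K\ge1$ and $\delta_{\max}/\delta_{\min}\le m^K$. Problem (1) is equivalent to an exponential cone program with $O(n+Nc)+N\,m^{O(\sqrt K)}$ variables and constraints, whose feasible set projects exactly onto that of (1). For $K\le m^2$, one such program is*
$$
\begin{aligned}
\min_{\lambda\ge0,\,r,\,\beta,\,g,\,\mu}\quad&\lambda\epsilon+\frac1N\sum_ir_i\\
\text{s.t.}\quad&\sum_{E\in\mathcal E}|E\cap E'|\,\mu^i_E=\sum_{s\in E'}\big(1,\ r_i+\lambda\delta^\top s,\ a_i+g_i^\top s\big)&&\forall i\in[N],\ E'\in\mathcal E,\\
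&\mu^i_E\in\mathcal P&&\forall i\in[N],\ E\in\mathcal E,\\
&g_i\text{ satisfies (3)},\qquad|\beta_{{\rm x}j}|\le\gamma_j\lambda&&\forall i\in[N],\ j\in[n].
\end{aligned}\tag{4}
$$
*Given the rounded weights, all coefficients $|E\cap E'|$ and $\sum_{s\in E'}s$ can be computed in time $m^{O(\sqrt K)}$.*

Appendix A.3 contains the proof. Rounding serves only to define the cells, and (4) uses the true weights. The constant in the exponent is large and has not been optimized, so the improvement is asymptotic.

The proof uses only that $L$ is convex and nondecreasing. It therefore represents (2) for every such loss, with $\mathcal P$ replaced by the cone generated by $\{(1,u,w):L(w)\le u\}$.

## 4 LOWER BOUND

**Definition 2 (Conic Formulation).** A *formulation with $M$ cones* represents a set as an affine image of a set $F$. The set $F$ is defined by finitely many linear equations and inequalities and by $M$ constraints $A_k(w)\in C_k$. Here $A_k$ is affine, and $C_k\subseteq\mathbb R^3$ is a closed convex cone definable, with parameters, in the real exponential field.

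Exponential, power and second-order cones in $\mathbb R^3$ all qualify. Both (4) and the graph-based formulation are of this kind.

**Theorem 2 (Number of Cones).** *Let $J,h$ be positive integers with $Jh\le m$, and put $D=(h+1)^J$ and $G=8h^2D$. For each $j\in[J]$, give $h$ features the weight $G^{J-j}$. Give any remaining features the weight 1. Then, for every dataset, every formulation of the feasible set of (1) has at least $D$ cones. In particular:*

1. *For $16\le K\le m$, some integer weights in $[1,m^K]$ require $m^{\sqrt K/4}$ cones.*
2. *Some integer weights with $O(m^2)$ bits require $2^m$ cones.*

The proof is in Appendix A.4. It starts from the slack factorization of Gouveia et al. (2013) and, like Scheiderer (2021), examines tangent inequalities near a generic point. Each of $D$ patterns needs a cone that supplies its curvature. If there are fewer than $D$ cones, two patterns must share one, and we show that this is impossible.

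Consider a single data point and weight ratio at most $R$, with $m^{16}\le R\le m^m$. The two theorems show that the worst-case number of cones is
$$\exp\Big(\Theta\big(\sqrt{\log m\,\log R}\big)\Big).$$

Theorem 2 concerns exact formulations, and its proof uses arbitrarily small $\lambda$. It makes no claim about approximations, larger cones or running times.

# Supplementary Materials

## A PROOFS

### A.1 Proof of Lemma 1

Let $\Delta_j=T^s_j-T^{s^\circ}_j$, which is nonzero exactly when $j$ is mismatched. Put
$$P_i(X,Y)=\sum_{j\le i}\Delta_j(X)Y^{j-1},\qquad P_0=0.$$
One query gives one value of $P_i$. Since $\Delta_j(\alpha)=P_j(\alpha,1)-P_{j-1}(\alpha,1)$, the *column* $(\Delta_j(\alpha))_{j\in[J]}$ costs $J$ queries. By interpolation, the polynomial $\Delta_j$, and hence $t_j(s)$, costs $2J$ queries.

**Step 1: the search.** Start with a pointer $i=J$ and perform $2J$ steps. In each step, draw $(\alpha,\alpha')\in\mathbb F_p^2$ uniformly. If $P_i(\alpha,\alpha')\ne0$, the step *moves* and $i$ decreases by one. Otherwise it *stays*.

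If no step moves, return $j^*=\infty$. Otherwise read the column at the $\alpha$ of the last moving step, and return the index $j^*$ of its first nonzero entry. This class is mismatched, and $j^*$ is at most one more than the final pointer. The search uses at most $3J$ queries.

**Step 2: its failure probability.** Fix a mismatched $j$ and let $f_j=\Pr(j^*>j)$. Put
$$\tau=1-(1-J/p)^2\le m^{-6}.$$
For $0\le k\le2J$, *hybrid $k$* performs the first $k$ steps as above. Each later step stays with probability $\tau$ and otherwise moves, by an independent coin. The pointer may become negative. Let $F_k$ be the event that the final pointer is at least $j$.

The number $\eta_j=\Pr(F_0)$ does not depend on $s$. Since $F_0$ requires at least $J+1$ stays,
$$\eta_j\le4^J\tau^{J+1}\le1/B.$$

For $k\in[2J]$ we construct $D_k\in\{0,1\}$ with $\mathbb E D_k=\Pr(F_{k-1})-\Pr(F_k)$. Run hybrid $k$. If the pointer $i$ before step $k$ is below $j$, both events fail and we put $D_k=0$.

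Otherwise, let $(\alpha,\alpha')$ be the pair drawn in step $k$. By a fixed rule, choose a set $H$ of exactly $J$ field elements containing the roots of $\Delta_j$. If $\alpha\notin H$, then $P_i(\alpha,Y)$ is nonzero and has degree less than $J$. In that case choose a set $H_\alpha$ of exactly $J$ elements containing its roots. The event
$$\{\alpha\in H\}\cup\{\alpha\notin H,\ \alpha'\in H_\alpha\}$$
has conditional probability exactly $\tau$, and it contains the event that step $k$ stays. Making step $k$ stay exactly on this larger event, with the same later coins, produces hybrid $k-1$ with a final pointer that is no smaller. Put $D_k=\mathbb 1[F_{k-1}]-\mathbb 1[F_k]$ under this coupling.

Also put $D_{2J+1}=\mathbb 1[F_{2J}]-\mathbb 1[j^*>j]$ in a run of the search. By Step 1, it lies in $\{0,1\}$.

Let $U_j=(2J+1)D_k$ for a uniform $k\in[2J+1]$. Telescoping gives
$$0\le U_j\le3m,\qquad\mathbb E\,U_j=\eta_j-f_j.$$
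Once $\Delta_j$ is known, sampling $U_j$ needs at most $2J$ steps and one column, so at most $3J$ queries.

**Step 3: the weights.** Run the search, and read the column at an independent uniform $\alpha$. Let $V$ be the set of mismatched $j$ with $j\ge j^*$ or $\Delta_j(\alpha)\ne0$. Its least element, if any, is the smaller of $j^*$ and the first nonzero position of the column. It is therefore known after $4J$ queries.

For mismatched $j$, let $e_j\le m^{-7}$ be the fraction of field elements that are roots of $\Delta_j$. Then $\Pr(j\notin V)=e_jf_j$. Sample $U_j$ with fresh randomness and set
$$\omega_j=\frac1{1-e_j\eta_j}\Big(\mathbb 1[j\in V]-\mathbb 1[\Delta_j(\alpha)\ne0]\,\frac{e_jU_j}{1-e_j}\Big).$$
Set $\omega_j=0$ for the other classes.

The bracket has expectation $1-e_jf_j-e_j(\eta_j-f_j)=1-e_j\eta_j$, which proves part 1.

The bracket vanishes for $j\notin V$. For $j\in V$ it lies in $[\frac12,1]$, because $e_jU_j/(1-e_j)\le6m^{-6}<\frac12$. Since $e_j\eta_j\le1/(4B)$, part 2 follows.

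Finally, $\omega_j\ne0$ exactly on $V$, and computing $\omega_j$ needs only $\Delta_j$ and $U_j$. This proves part 3. ∎

### A.2 Proof of Lemma 2

Write $v_\ell=(\delta_\ell,g_\ell)$, $\theta_\ell=1-\tilde\delta_\ell/\delta_\ell\in[0,1/m]$ and $\tilde v_\ell=(1-\theta_\ell)v_\ell=(\tilde\delta_\ell,\tilde g_\ell)$. Define the convex sets
$$Z_j=\Big\{\sum_{\ell\in I_j}\zeta_\ell\tilde v_\ell-(0,\pi):\ \zeta\in[0,1]^{I_j},\ \pi\ge0\Big\},\qquad\tilde Z=Z_1+\dots+Z_J.$$

**Step 1: rounding loses nothing.** Suppose we have a random point $\sum_\ell\zeta_\ell\tilde v_\ell-(0,\pi)\in\tilde Z$ with mean $\sum_\ell s_\ell\tilde v_\ell$. Draw $\ell\in[m]$ uniformly and query $s_\ell$. Obtain $\zeta'\in[0,1]^m$ from $\zeta$ by adding $m\theta_\ell(s_\ell-\zeta_\ell)$ to coordinate $\ell$. Output $(\delta^\top\zeta',g^\top\zeta'-\pi)\in Z(g)$.

Given $(\zeta,\pi)$, the output has mean
$$\sum_\ell\zeta_\ell\tilde v_\ell-(0,\pi)+\sum_\ell\theta_\ell s_\ell v_\ell,$$
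so its overall mean is $\sum_\ell s_\ell v_\ell$. It thus suffices to estimate $\sum_\ell s_\ell\tilde v_\ell$ within $\tilde Z$.

**Step 2: only the class totals matter.** Query all the counts $k_j=k_j(s)$. For each $j$, consider the linear program
$$\max\Big\{\sum_{\ell\in I_j}\tilde g_\ell\zeta_\ell:\ \zeta\in[0,1]^{I_j},\ \sum_{\ell\in I_j}\zeta_\ell=k_j,\ \sum_{\ell\in I_j}\tilde\delta_\ell\zeta_\ell=\frac{\rho_j}m\,t_j(s)\Big\}.$$
The restriction of $s$ to $I_j$ is feasible. As functions of $(k_j,t_j(s))$, fix an optimal $\zeta$ and optimal multipliers $\nu,\nu'$ of the two equations. Put
$$Q_j=\sum_{\ell\in I_j}\zeta_\ell\tilde v_\ell,\qquad\pi_\ell=(\tilde g_\ell-\nu-\nu'\tilde\delta_\ell)(\zeta_\ell-s_\ell).$$
Complementary slackness gives $\pi_\ell\ge0$, and the two equations give
$$\sum_\ell s_\ell\tilde v_\ell=\sum_jQ_j-\Big(0,\sum_\ell\pi_\ell\Big).$$
Subtracting $(0,m\pi_\ell)$ for a uniform $\ell$ costs $2J+1$ queries and preserves membership in $\tilde Z$. It thus suffices to estimate $\sum_jQ_j$ within $\tilde Z$.

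**Step 3: a mismatch leaves room.** Let $s^\circ$ select, in each class, $k_j$ features with the largest slopes $g_\ell/\delta_\ell$. Choose $\sigma_j$ so that the selected slopes are at least $\sigma_j$ and the others are at most $\sigma_j$. Put $Q_j^\circ=\sum_{\ell\in I_j}s^\circ_\ell\tilde v_\ell$ and $(u_j,w_j)=Q_j-Q^\circ_j$. Then $w_j\le\sigma_ju_j$.

If $j$ is not mismatched, then $u_j=0$ and $s^\circ$ is feasible in the linear program. Hence $Q_j=Q_j^\circ$.

Now let $j$ be mismatched. Since $\zeta$ and $s^\circ$ have the same count,
$$q:=\sum_{\ell\in I_j:\,s^\circ_\ell=0}\zeta_\ell=\sum_{\ell\in I_j:\,s^\circ_\ell=1}(1-\zeta_\ell).$$
We have $\rho_j/m\le|u_j|\le qB\rho_j$, so $q\ge1/(mB)$.

By raising selected coordinates of $\zeta$, we can change the first coordinate of $Q_j$ by any $u\in[0,q\rho_j]$. By lowering unselected ones, we can change it by any $u\in[-q\rho_j,0]$. In both cases the second coordinate changes by at least $\sigma_ju$. Therefore
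$$Q_j+(u,w)\in Z_j\qquad\text{if }|u|\le q\rho_j,\ \ w\le\sigma_ju.\tag{5}$$
It follows that, for $\omega\in[\frac12,1+\frac1{2B}]$,
$$Q_j^\circ+\omega(Q_j-Q^\circ_j)+(u,w)\in Z_j\qquad\text{if }|u|\le\frac{\rho_j}{2mB},\ \ w\le\sigma_ju.\tag{6}$$
For $\omega\ge1$, apply (5) to the vector $(\omega-1)(u_j,w_j)+(u,w)$. For $\omega\le1$, write the point as $(1-\omega)Q_j^\circ+\omega\big(Q_j+(u,w)/\omega\big)$ and use (5) and convexity.

**Step 4: the estimator.** Take the weights of Lemma 1 and put $W_j=Q_j^\circ+\omega_j(Q_j-Q_j^\circ)$. Then $\mathbb EW_j=Q_j$. Also $W_j\in Z_j$, trivially if $\omega_j=0$ and by (6) otherwise. If all weights vanish, output $\sum_jQ^\circ_j=\sum_jW_j$.

Otherwise let $\hat\jmath$ be the least index with $\omega_{\hat\jmath}\ne0$. We know $W_j=Q^\circ_j$ for $j<\hat\jmath$, and we compute $W_j$ for $\hat\jmath\le j\le\min\{\hat\jmath+2,J\}$. Let $\mathcal T=\{\hat\jmath+3,\dots,J\}$. If $\mathcal T$ is empty, output $\sum_jW_j$.

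If not, for each $j\in\mathcal T$ let $O_j$ maximize $w-\sigma_{\hat\jmath}u$ over $(u,w)\in Z_j$. This needs no queries. Draw $i\in\mathcal T$ uniformly, compute $W_i$, and output
$$\sum_{j\notin\mathcal T}W_j+\sum_{j\in\mathcal T}O_j+|\mathcal T|\,(W_i-O_i).$$
Its average over $i$ is $\sum_jW_j$, so the estimator has mean $\sum_jQ_j$.

Let $(u,w)$ denote the last summand. By the choice of $O_i$, we have $w\le\sigma_{\hat\jmath}u$. First coordinates in $Z_i$ lie in $[0,mB\rho_i]$ and $B\ge2m^3$, so
$$|u|\le m^2B\rho_i\le\frac{m^2\rho_{\hat\jmath}}{B^2}\le\frac{\rho_{\hat\jmath}}{2mB}.$$
By (6), $W_{\hat\jmath}+(u,w)\in Z_{\hat\jmath}$. Hence the output lies in $\tilde Z$.

The total number of queries is at most $J+4J+4\cdot5J+(2J+1)+1\le30J$. ∎

### A.3 Proof of Theorem 1

For $K>m^2$, use (2) and (3) directly. Let $K\le m^2$. We claim that, for $\lambda\ge0$, a point $(a,g,r,\lambda)$ lies in $\mathcal K_\delta$ if and only if there are $\mu_E\in\mathcal P$ with
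$$\sum_{E\ni s}\mu_E=(1,\ r+\lambda\delta^\top s,\ a+g^\top s)\qquad\forall s\in\{0,1\}^m.\tag{7}$$

If (7) holds, each right-hand side lies in the convex cone $\mathcal P$. This gives the inequalities in (2).

Conversely, let $(a,g,r,\lambda)\in\mathcal K_\delta$. Since $L$ is convex and nondecreasing, $(1,r+\lambda u,a+w)\in\mathcal P$ for all $(u,w)\in Z(g)$. Fix a random outcome of the algorithm of Lemma 2. The possible sequences of answers then partition $\{0,1\}^m$ into cells, and the output $(u,w)\in Z(g)$ is constant on each of them. Assign to each such cell the vector $(1,r+\lambda u,a+w)$, multiplied by the probability of the outcome. Let $\mu_E\in\mathcal P$ be the sum, over all outcomes, of the vectors assigned to $E$. Unbiasedness gives (7), which proves the claim.

The functions $1$ and $s_\ell$ are indicators of cells. So each component of the difference between the two sides of (7) lies in the span of the cell indicators. It vanishes if and only if it is orthogonal to all of them. These orthogonality conditions are the equations in (4). Together with Section 2.2, this proves the equivalence and the size bound.

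It remains to compute the coefficients. Each is the cardinality of an intersection of two cells. Process the bits of $s$ class by class, storing the partial values of $k_j$ and $t_j$ for the current class. Store also the partial sums of the at most $60J$ prescribed queries over $\mathbb F_p$, updating them at the end of each class. Discard any transition that violates a prescribed value. The cardinality is then the number of paths in a layered graph with $m^{O(J)}$ vertices, and dynamic programming computes it in time $m^{O(J)}$. ∎

### A.4 Proof of Theorem 2

**Step 1: reduction to $\mathcal K_\delta$.** Add to (1) the equation $\beta_{\rm x}=0$. For each $\ell$, also require the right-hand sides of (3) with $i=1$ to share a common value $g_{1\ell}$. The intercept and the one-hot encoding realize every $(a_1,g_1)$, and $r_2,\dots,r_N$ may be arbitrarily large. The image of this set under the map to $(a_1,g_1,r_1,\lambda)$ is therefore $\mathcal K_\delta$.

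Suppose, for a contradiction, that $\mathcal K_\delta$ has a formulation with $M<D$ cones.

Identify patterns with subsets of $[m]$. Let $\varphi(u)=\log(e^u-1)$, $u>0$, be the inverse of $L$, and put $\chi=-\varphi''>0$. For $\xi=(a,g,r,\lambda)\in\mathcal K_\delta$, $S\subseteq[m]$ and $u>0$, concavity gives
$$\Lambda(\xi;S,u):=\varphi(u)+\varphi'(u)\big(r+\lambda\delta(S)-u\big)-a-g(S)\ge0.$$
Equality holds at $\xi=(\varphi(u),0,u,0)$.

**Step 2: test points.** Let $I_j$ now denote the $j$th group of $h$ features, each of weight $d_j=G^{J-j}$. Let $\mathcal S$ consist of the $D$ subsets of $\bigcup_jI_j$ that meet every $I_j$ in an initial segment. For $S\in\mathcal S$, order the features as
$$S\cap I_1,\ \dots,\ S\cap I_J,\ \ I_J\setminus S,\ \dots,\ I_1\setminus S,\ \ \text{the remaining features},$$
and by index within each block. Let $o_\ell$ be the total weight preceding $\ell$. For $r,\lambda>0$, define $\xi_S=(a,g,r,\lambda)$ by
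$$a=\varphi(r),\qquad g_\ell=\varphi(r+\lambda o_\ell+\lambda\delta_\ell)-\varphi(r+\lambda o_\ell).$$

Write $u_{S'}=r+\lambda\delta(S')$. By concavity, deleting the features outside $S'$ from $o_\ell$ can only increase the increment $g_\ell$. Telescoping gives $a+g(S')\le\varphi(u_{S'})$ for all $S'\subseteq[m]$, with equality for $S'=S$. Hence $\xi_S\in\mathcal K_\delta$.

Call $(\ell',\ell)$ an *inversion* if $\ell'\notin S'$ precedes $\ell\in S'$. Let $\operatorname{inv}(S,S')$ be the sum of $\delta_{\ell'}\delta_\ell$ over all inversions. Put $\Gamma(u,v)=\varphi(u)+\varphi'(u)(v-u)-\varphi(v)$. Taylor expansion at fixed $r$ gives
$$\Lambda(\xi_S;S',u)-\Gamma(u,u_{S'})=\varphi(u_{S'})-a-g(S')=\chi(r)\lambda^2\operatorname{inv}(S,S')+O(\lambda^3).\tag{8}$$

Let $S\ne S'$ in $\mathcal S$ first differ in group $j$. No inversion involves an earlier group or a remaining feature, and none lies within $I_j$. The later groups have total weight $W\le2hd_j/G\le d_j/8$. Thus
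$$\operatorname{inv}(S,S')\le W(W+hd_j)\le\frac{9h^2d_j^2}{4G},\qquad|\delta(S)-\delta(S')|\ge\frac78d_j.$$
Since $G=8h^2D$, we obtain
$$\operatorname{inv}(S,S')\le\frac{(\delta(S)-\delta(S'))^2}{2D}.\tag{9}$$

**Step 3: smooth multipliers.** Let $w\mapsto\xi(w)$ be the affine map from $F$ onto $\mathcal K_\delta$. Write each linear inequality as $A_k(w)\in\mathbb R_+\times\{0\}^2$, with $k>M$.

Replace every cone by its smallest face containing $A_k(F)$. A relative interior point of $F$ then satisfies Slater's condition. The minimum of $\Lambda(\xi(w);S,u)$ over $F$ is zero and is attained. Conic duality therefore gives vectors $b_k(S,u)\in\mathbb R^3$ such that
$$\Lambda(\xi(w);S,u)=\sum_k\langle A_k(w),b_k(S,u)\rangle\quad\forall w\in F,\qquad\text{with every summand nonnegative.}\tag{10}$$
For $k>M$ we take $b_k\in\mathbb R\times\{0\}^2$.

The real exponential field is o-minimal (Wilkie, 1996). Consequently, every definable family of nonempty sets has a definable selection, and every definable function of one variable is $C^2$ outside a finite set (van den Dries, 1998, Chapters 6 and 7). Condition (10) is definable. So we may assume that all $b_k(S,\cdot)$ are $C^2$ on one open interval $\mathcal I\subset(0,\infty)$.

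Shrink $\mathcal I$ so that, for each $b=b_k(S,\cdot)$, each of $b$, $b\times b'$ and $\det(b,b',b'')$ is either identically zero or nowhere zero.

**Step 4: a cone that supplies curvature.** Fix $r\in\mathcal I$ and $\lambda>0$ so small that $u_S\in\mathcal I$ for all $S\in\mathcal S$. For a given $S$, choose $w\in F$ with $\xi(w)=\xi_S$ and put $f_k(u)=\langle A_k(w),b_k(S,u)\rangle$. These functions are nonnegative and sum to $\Gamma(u,u_S)$. Therefore
$$f_k(u_S)=f_k'(u_S)=0,\qquad\sum_kf_k''(u_S)=\chi(u_S)>0.$$

Suppose $f_k''(u_S)>0$, and write $b=b_k(S,\cdot)$. Then $b''\notin\operatorname{span}(b,b')$ at $u_S$. In particular $b$ is not identically zero, so it is nowhere zero. If $b\times b'$ vanished identically, $b$ would have constant direction and $b''$ would be parallel to $b$, which is excluded. So $b,b',b''$ are independent at $u_S$, and hence throughout $\mathcal I$. This forces $k\le M$.

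For such $k$, define the continuous, nowhere zero function $\nu_{k,S}:\mathcal I\to\mathbb R^3$ by
$$\langle\nu_{k,S},b\rangle=\langle\nu_{k,S},b'\rangle=0,\qquad\langle\nu_{k,S},b''\rangle=1.$$
Then $A_k(w)=f_k''(u_S)\,\nu_{k,S}(u_S)$.

Some $k\le M$ has $f_k''(u_S)\ge\chi(u_S)/M$. We say that this $k$ *serves* $S$ at $(r,\lambda)$. By (10), for all $S'\in\mathcal S$ and $u\in\mathcal I$,
$$0\le\langle\nu_{k,S}(u_S),b_k(S',u)\rangle\le\frac M{\chi(u_S)}\,\Lambda(\xi_S;S',u).\tag{11}$$

**Step 5: sharing a cone is impossible.** Since $M<|\mathcal S|$, at each such $(r,\lambda)$ some $k$ serves two distinct sets $S,S'$. For each $r\in\mathcal I$, some triple $(k,S,S')$ therefore occurs along a sequence $\lambda\downarrow0$. There are finitely many triples, so one of them does this for a set $\mathcal R$ of values of $r$ that is dense in an open subinterval $\mathcal I'$. Fix this triple.

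For $r\in\mathcal R$, let $\lambda\downarrow0$ along its sequence in (11). By (8),
$$0\le\langle\nu_{k,S}(r),b_k(S',u)\rangle\le\frac M{\chi(r)}\,\Gamma(u,r)\qquad\forall u\in\mathcal I.$$
The middle expression has minimum zero at $u=r$. Hence $\nu_{k,S}(r)$ is orthogonal to $b_k(S',r)$ and $b_k'(S',r)$. By continuity this holds for all $r\in\mathcal I'$. It follows that
$$\nu_{k,S}=\psi\,\nu_{k,S'}\quad\text{on }\mathcal I'$$
for a continuous, nowhere zero scalar function $\psi$.

Now fix $r\in\mathcal R\cap\mathcal I'$ and take $u=u_{S'}$ in (11). As $\lambda\downarrow0$ along its sequence, Taylor expansion of $b_k(S',\cdot)$ at $u_S$ shows that the middle expression is
$$\big(\tfrac12\psi(r)+o(1)\big)\,\lambda^2\,(\delta(S)-\delta(S'))^2.$$
By (8), the right-hand side is $(M\operatorname{inv}(S,S')+o(1))\lambda^2$. With (9), this gives $0<\psi(r)\le M/D<1$.

The same cone serves $S'$ along the same sequence. Exchanging $S$ and $S'$ therefore gives $0<1/\psi(r)<1$, a contradiction. Hence $M\ge D$.

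**Step 6: the two special cases.** For $16\le K\le m$, take $J=\lfloor\sqrt K\rfloor-1\ge3$ and $h=\lfloor m/J\rfloor$. Then $8h^2\le m^2$ and $h+1\le m$, so $G\le m^{J+2}$. The largest weight is $G^{J-1}\le m^{(J+1)^2}\le m^K$. Since $\sqrt K/2\le J\le\sqrt m$,
$$D\ge(m/J)^J\ge m^{\sqrt K/4}.$$

For the second case, take $h=1$ and $J=m$. Then $D=2^m$, and the largest weight is $2^{(m+3)(m-1)}$. ∎
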